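# Online Busy Time Scheduling with Less Lookahead and a Smaller Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online busy time scheduling of flexible jobs with arbitrary processing times. Each job has to run without preemption between its release time and its deadline. Any number of identical machines may be used, each running at most $g$ jobs at once, and the goal is to minimize the total time for which machines are busy. An algorithm with lookahead $\ell$ learns of each job $\ell$ time units before its release. For bounded $g$, the best previous guarantee is the $9$-competitive algorithm of Albers and van der Heijden, which needs lookahead $p_{\max}$, the largest processing time.

We give a deterministic algorithm that is $(4+2\sqrt2)$-competitive for every $g$ with lookahead $p_{\max}/\sqrt2$. Here $4+2\sqrt2<6.83$. More generally, lookahead $\lambda p_{\max}$, for a known $\lambda>0$, gives the ratio $4+2\lambda+1/\lambda$. Thus a quarter of the earlier lookahead already beats $9$. For unbounded parallelism, lookahead $p_{\max}/\sqrt2$ gives the ratio $2+2\sqrt2<4.83$. We also show that no deterministic algorithm attains a given ratio below $4$ once $g$ is sufficiently large, whatever multiple of $p_{\max}$ it has as lookahead.

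## 1 Introduction

A rented or powered machine costs about the same whether it is lightly or fully loaded. A scheduler can therefore save money and energy by running jobs together. Busy time scheduling models this situation.

An instance consists of jobs $J=\{1,\dots,n\}$ and a parallelism $g\in\mathbb N\cup\{\infty\}$. Job $j$ has a release time $r_j$, a deadline $d_j$, and a processing time $0<p_j\le d_j-r_j$. Its *starting deadline* is $\bar s_j=d_j-p_j$, and it is *rigid* if $\bar s_j=r_j$. A schedule chooses a start time $s_j\in[r_j,\bar s_j]$ and a machine $m_j$ for each job, so that no machine ever runs more than $g$ jobs. The number of machines is not limited. The *span* $Sp(A)$ of a set of times $A$ is its Lebesgue measure, and the *busy time* of the schedule is
$$
\sum_m Sp\Big(\bigcup_{j:\,m_j=m}[s_j,s_j+p_j)\Big).
$$
We write $OPT$ for the minimum busy time and $OPT_\infty$ for the minimum when $g=\infty$. The *load* of a set $X$ of jobs is $p(X)=\sum_{j\in X}p_j$. We use the standard bounds
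$$
OPT\ge OPT_\infty\qquad\text{and}\qquad OPT\ge p(J)/g. \tag{1}
$$

In the online problem with *lookahead* $\ell$, job $j$ and its parameters are revealed at time $r_j-\ell$. An algorithm is $c$-competitive if its busy time $ALG$ is at most $c\cdot OPT$ on every instance. Let $p_{\max}=\max_jp_j$. When we grant lookahead $\ell=\lambda p_{\max}$, the algorithm knows $\ell$ and $\lambda$. Our upper bounds use only that $p_j\le\ell/\lambda$ for all jobs.

Winkler and Zhang proved that the offline problem is NP-hard already for rigid jobs and $g=2$ [13]. Khandekar et al. solved the case $g=\infty$ in polynomial time [6]. Chang, Khuller and Mukherjee combined this solution with their GreedyTracking procedure to obtain a $3$-approximation for all $g$ [4].

For the online problem with $g=\infty$ and no lookahead, Ren and Tang gave constant-competitive algorithms [10], and Koehler and Khuller achieved the ratio $5$ [7]. Liu and Tang proved a deterministic lower bound of $4$ [9], which also appears in the first arXiv version of [1]. Albers and van der Heijden gave $2$-competitive algorithms for uniform jobs and for agreeable deadlines [1]. For uniform jobs, Liu, Khuller and Tang went below $2$ using randomization or restarts [8].

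For bounded parallelism and arbitrary processing times, Shalom et al. proved a deterministic lower bound of $g$ without lookahead [11]. Koehler and Khuller showed that lookahead $2p_{\max}$ allows the ratio $12$ [7]. Albers and van der Heijden reduced this to $9$ with lookahead $p_{\max}$ [1]. To our knowledge this is the best bound so far, and it is the one reported in [8]. Both algorithms fix start times with the $5$-competitive algorithm for $g=\infty$ and spend their lookahead on assigning the resulting rigid jobs to machines.

### 1.1 Our contributions

We use the lookahead to partition the jobs into *batches*, each of which is then scheduled offline. For $\lambda>0$, let
$$
R(\lambda)=2+2\lambda+1/\lambda .
$$
This function has its minimum $2+2\sqrt2$ at $\lambda=1/\sqrt2$.

Section 2 treats unbounded parallelism. We first show that the deterministic lower bound of $4$ persists with lookahead $\lambda p_{\max}$ for every $\lambda$ (Theorem 1). We then give an algorithm with lookahead $\lambda p_{\max}$ for which the spans of all batches sum to at most $R(\lambda)\cdot OPT_\infty$ (Theorem 2).

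Section 3 treats bounded parallelism. The lower bound carries over as $g$ grows (Corollary 1). Our main result is a $(4+2\lambda+1/\lambda)$-competitive algorithm for every $g$ with lookahead $\lambda p_{\max}$ (Theorem 3). It improves both the ratio and the lookahead of [1].

| Algorithm | Lookahead | Ratio for every $g$ | Ratio for $g=\infty$ |
|---|---|---|---|
| Koehler and Khuller [7] | none | – | $5$ |
| Koehler and Khuller [7] | $2p_{\max}$ | $12$ | – |
| Albers and van der Heijden [1] | $p_{\max}$ | $9$ | – |
| This paper | $p_{\max}/4$ | $8.5$ | $6.5$ |
| This paper | $p_{\max}/2$ | $7$ | $5$ |
| This paper | at least $p_{\max}/\sqrt2$ | $4+2\sqrt2<6.83$ | $2+2\sqrt2<4.83$ |

A gap to the lower bound of $4$ remains in both settings.

The algorithm borrows from the framework of Azar and Touitou for network design with deadlines [2]; see also Touitou [12]. In that framework, budgets grow geometrically and are spent in deadline order, and requests that are left out move to a higher level. The new part here is the charging argument of Lemma 3, which uses the lookahead and the interval structure of an optimal schedule to obtain a small constant. The lower bound adapts the use of online bidding by Bienkowski et al. for aggregation on a line [3].

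## 2 Unbounded parallelism

In this section $g=\infty$, so all jobs can share one machine. Section 2.1 gives the lower bound. Section 2.2 presents the algorithm and its analysis.

### 2.1 A lower bound for any lookahead

We need the lower bound for online bidding (see Chrobak et al. [5]) in the following finite form. We include the short proof.

**Lemma 1.** *For every $\gamma\in(1,4)$ there is a positive integer $N$ such that every integer sequence $0=x_0<x_1<\dots<x_q=N$ has an index $i\ge1$ with $x_1+\dots+x_i>\gamma(x_{i-1}+1)$.*

*Proof.* Let $S_i=x_1+\dots+x_i$, and suppose that $S_i\le\gamma(x_{i-1}+1)$ for all $1\le i\le q$. We bound $N$ in terms of $\gamma$. We have $S_1\le\gamma$, and $y_i=S_i/S_{i-1}$ lies in $(1,2\gamma]$ for $i\ge2$. Hence $N\le(2\gamma)^q$.

Fix $\gamma'\in(\gamma,4)$ and an integer $i_0\ge2$ with $\gamma(1+1/i_0)\le\gamma'$. For $i_0\le i<q$, the inequality $x_i\ge i$ gives $S_{i+1}\le\gamma'x_i$. Therefore
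$$
y_{i+1}\le\gamma'(1-1/y_i)\le(\gamma'/4)\,y_i .
$$
Since all $y_i$ lie in $(1,2\gamma]$, this bounds $q$, and thus $N$, by a function of $\gamma$. ∎

**Theorem 1.** *Let $c<4$ and $\lambda\ge0$. For unbounded parallelism, no deterministic online algorithm with lookahead $\lambda p_{\max}$ is $c$-competitive.*

*Proof.* Choose $\gamma$ with $\max\{1,c\}<\gamma<4$, and take $N$ from Lemma 1. The instance has $M$ phases and $p_{\max}=N$, so $\ell=\lambda N$. Let $G=MN^2+\ell+1$, and define for $h=M,\dots,1$
$$
\Delta_h=N+G+\sum_{h'>h}(N\Delta_{h'}+G).
$$
Phase $h$ begins at a time $a_h$, where $a_1=0$. For each $x=1,\dots,N$ it contains one job with release time $a_h$, processing time $x$, and deadline $a_h+x\Delta_h$.

A *busy period* is a maximal interval throughout which the algorithm runs at least one job. Its length is at most the total load, which is at most $MN^2$. A busy period is a *record* of phase $h$ if it contains a job of phase $h$ that is longer than all jobs of phase $h$ in earlier busy periods. Let $x_i$ be the largest processing time of a job of phase $h$ in the $i$-th record, and let $x_0=0$.

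The adversary waits for the end $e$ of the first record $i$ with $x_1+\dots+x_i>\gamma(x_{i-1}+1)$. Such a record exists by Lemma 1, because the job of length $N$ has to run eventually. The adversary then sets $v_h=x_{i-1}+1$ and $a_{h+1}=e+\ell+1$. The jobs of the next phase are revealed at time $e+1$, so the lookahead is respected.

The records of phase $h$ end before $a_{h+1}$, and hence are not records of any later phase. With $V=\sum_hv_h\ge M$ we obtain $ALG\ge\gamma V$.

In phase $h$, the job of length $v_h$ does not run before record $i$. This record therefore begins by time $a_h+v_h\Delta_h$, and so $a_{h+1}\le a_h+v_h\Delta_h+G$. Applying this to phases $h,\dots,M$ gives
$$
a_{M+1}\le a_h+v_h\Delta_h+G+\sum_{h'>h}(N\Delta_{h'}+G)=a_h+(v_h+1)\Delta_h-N .
$$
Thus every job of phase $h$ that is longer than $v_h$ can start at $a_{M+1}$. Starting the other jobs of phase $h$ at $a_h$ shows that $OPT\le V+N$. The ratio is at least $\gamma/(1+N/M)$, which exceeds $c$ for large $M$. ∎

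### 2.2 Arbitrary jobs with lookahead

Fix $\lambda>0$ and the lookahead $\ell$, and assume $p_j\le\ell/\lambda$ for all jobs. Write $R=R(\lambda)$. For each integer $k\le1$ we define a *budget* $b_k$ and the sum of all budgets up to it:
$$
b_k=\ell\,(1+1/\lambda)^k,\qquad b_{\le k}=\sum_{k'\le k}b_{k'}=(1+\lambda)\,b_k .
$$
In particular, $b_0=\ell$ and $b_1\ge\ell+p_{\max}$. Since $b_{\le k-2}=\lambda b_{k-1}$, we have
$$
R\,b_{k-1}=b_k+b_{\le k-1}+b_{\le k-2}. \tag{2}
$$

Let $X$ be a set of jobs whose starting deadlines are at least $t$. We write $\sigma_t(X)$ for the minimum span of a schedule of $X$ with unbounded parallelism in which no job starts before $t$. This value and a corresponding schedule are found by raising the release times to at least $t$ and running the polynomial-time algorithm of Khandekar et al. [6].

A revealed job is *pending* until it is placed in a batch. Each pending job has a *rank*, which is initially the smallest $k$ with $p_j\le b_k$. When a pending job of rank $k$ reaches its starting deadline, it becomes the *flag job* of a new batch of *level* $k$. The *candidates* for this batch are the pending jobs of rank at most $k+1$, including those that are revealed but not yet released. They are taken in order of starting deadline for as long as the budget $b_k$ allows. The remaining candidates are *passed over* and receive rank $k+1$.

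**Algorithm 1: BudgetScheduler($\lambda$).** At each time $t$:

1. Make each job $j$ revealed at time $t$ pending, with rank $\min\{k:p_j\le b_k\}$.
2. While some pending job $f$ has $\bar s_f=t$:
   - (a) Let $k$ be the rank of $f$. List the pending jobs of rank at most $k+1$ by non-decreasing starting deadline, with $f$ first.
   - (b) Let the new batch $X$ be the longest prefix of the list with $\sigma_t(X)\le b_k$.
   - (c) Fix the start times of $X$ according to a schedule that attains $\sigma_t(X)$. These jobs cease to be pending.
   - (d) Set the rank of every other job on the list to $k+1$.

Ranks never decrease, so a flag job $f$ of rank $k$ satisfies $\sigma_t(\{f\})=p_f\le b_k$ and belongs to its batch. Hence every job enters a batch by its starting deadline, and the schedule is feasible.

Ranks also never exceed $1$. Indeed, every job pending at time $t$ has $r_j\le t+\ell$. Starting each at $\max\{r_j,t\}$ gives span at most $\ell+p_{\max}\le b_1$, so a batch of level $1$ passes over no job.

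Let $X_1,X_2,\dots$ be the batches in order of creation. Batch $i$ has flag job $f_i$, level $k_i$, and creation time $t_i=\bar s_{f_i}$. Its *horizon* is $c_i=t_i+\ell$. Both $t_i$ and $c_i$ are non-decreasing in $i$.

**Lemma 2.** *Let $h<i$.*

*(a) If job $j$ is pending with rank at most $k_h$ just before batch $i$ is created, then $r_j>c_h$.*

*(b) If $k_i\le k_h$, then $t_i>c_h$.*

*Proof.* For (a), suppose that $r_j\le c_h$. Then $j$ was pending with rank at most $k_h$ when batch $h$ was created, so it was a candidate. As it is still pending, it was passed over and received rank $k_h+1$, a contradiction. For (b), apply (a) to $f_i$ and use $t_i\ge r_{f_i}$. ∎

We now charge the budgets of all batches to an optimal schedule. The main case is a flag job that was passed over earlier. The list that exceeded the earlier budget then identifies optimal busy time of length more than $b_{k-1}$. We show that previous batches have charged at most $b_{\le k-1}+b_{\le k-2}$ to this time, which by (2) leaves $b_k$.

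**Lemma 3.** $\sum_i b_{k_i}\le R\cdot OPT_\infty$.

*Proof.* Fix an optimal schedule for $g=\infty$ with start times $s_j^*$. Let $I_j^*=[s_j^*,s_j^*+p_j]$ and $O=\bigcup_jI_j^*$, so that $Sp(O)=OPT_\infty$. The connected components of $O$ are closed intervals, which we call *components*. We place credit on $O$ with density $R$.

For batch $i$, let $u_i=\max\{c_h:h<i,\ k_h\ge k_i\}$, with $u_i=-\infty$ if there is no such $h$. Its *zone* is
$$
Z_i=\{x\in O\cap(u_i,c_i]:\text{ the component containing }x\text{ begins at or before }t_i\}.
$$
By definition,
$$
h<h'\ \text{ and }\ k_{h'}\le k_h\quad\Longrightarrow\quad Z_{h'}\subseteq(c_h,\infty). \tag{3}
$$
In order of creation, each batch $i$ withdraws credit $b_{k_i}$ from $Z_i$, say in proportion to the credit remaining there. The lemma follows if enough credit is always available. We prove this by induction on $i$.

Fix $i$, and write $k=k_i$ and $u=u_i$. Let $h_0$ be the last batch before $i$ of level at least $k$, so that $u=c_{h_0}$. If there is none, put $h_0=0$. Let $H=\{h:h_0<h<i\}$. All batches in $H$ have level at most $k-1$, and Lemma 2(b) gives
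$$
t_h>u\qquad\text{for all }h\in H\cup\{i\}. \tag{4}
$$
A batch $h\le h_0$ has $c_h\le u$. Hence only batches in $H$ have withdrawn credit from $Z_i$.

Say that batch $h$ *touches* a set $W$ if $Z_h\cap W\ne\emptyset$. Suppose that $W\subseteq Z_i$ and that the batches of $H$ touching $W$ have distinct levels, all at most $k'$. Then at most $b_{\le k'}$ has been withdrawn from $W$. We use this observation in each of three cases.

**Case 1: $[t_h,c_h]\subseteq O$ for some $h\in H\cup\{i\}$.** Let $W=(t_h,c_h]$. By (4), $W\subseteq Z_i$.

Suppose that two batches $e<e'$ in $H$ have the same level and both touch $W$. Since $e$ touches $W$, we have $c_e>t_h$. Since $e'$ touches $W$, (3) gives $c_e<c_h$, and so $e<h$. Lemma 2(b) and $t_h<c_e$ then imply $k_h>k_e=k_{e'}$. Lemma 2(b) also gives $t_{e'}>c_e>t_h$, so $e'>h$. By (3), $Z_{e'}\subseteq(c_h,\infty)$, which contradicts that $e'$ touches $W$.

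The batches of $H$ touching $W$ thus have distinct levels. Moreover, $Sp(W)=\ell\ge b_{k-1}$ because $k\le1$. By (2), the credit left on $W$ is at least $Rb_{k-1}-b_{\le k-1}\ge b_k$.

From now on we assume that Case 1 does not apply. Then
$$
\text{for }h\in H\cup\{i\},\text{ every component that begins at or before }t_h\text{ ends before }c_h. \tag{5}
$$
This has two consequences.

- **(A)** The batches of $H$ touching a given component have distinct levels. Indeed, if $h\in H$ touches it, then it ends before $c_h$. By (3), no later batch of the same level touches it.
- **(B)** If $r_j>u$ and $\bar s_j\le t_i$, then $I_j^*\subseteq Z_i$. Indeed, $u<s_j^*\le t_i$, so the component containing $I_j^*$ begins by $t_i$ and ends before $c_i$.

**Case 2: $f_i$ was never passed over.** Then $k$ is the initial rank of $f_i$, so $p_{f_i}>b_{k-1}$. Lemma 2(a) gives $r_{f_i}>u$, and (B) gives $I_{f_i}^*\subseteq Z_i$. By (A) and (2), the credit left on $I_{f_i}^*$ is at least $Rb_{k-1}-b_{\le k-1}\ge b_k$.

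**Case 3: $f_i$ was passed over.** Let $h$ be the last batch that passed it over, so $k_h=k-1$. Afterwards $f_i$ has rank $k$ and would be a candidate for any batch of level at least $k-1$. Hence
$$
k_e\le k-2\qquad\text{for all }h<e<i. \tag{6}
$$
In particular, $h\in H$. Write $t=t_h$ and $c=c_h$.

Let $Y$ consist of $X_h$ and the next job on the list of batch $h$. By the choice of $X_h$,
$$
\sigma_t(Y)>b_{k-1}. \tag{7}
$$
Every $j\in Y$ was a candidate for batch $h$, so $r_j\le c$ and $\bar s_j\ge t$. Its rank was then at most $k$, so $r_j>u$ by Lemma 2(a). It does not come after $f_i$ on the list, so $\bar s_j\le t_i$. By (B), $I_j^*\subseteq Z_i$ for all $j\in Y$.

Call a component *early* if it begins at or before $t$. By (5), early components end before $c$. We define three pairwise disjoint, possibly empty, subsets of $Z_i$:

- $W_1$ is a longest interval of the form $K\cap Z_i$, where $K$ is an early component.
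- $W_2$ is the set of points of $Z_i\cap(-\infty,c]$ that lie in components that are not early.
- $W_3$ is a longest interval of the form $K\cap Z_i\cap(c,\infty)$, where $K$ is a component.

We first show that
$$
\sigma_t(Y)\le Sp(W_1)+Sp(W_2)+Sp(W_3). \tag{8}
$$
Consider $j\in Y$, and let $K$ be the component containing $I_j^*$.

1. If $K$ is early, start $j$ at $\max\{s_j^*,t\}$. This is feasible because $\bar s_j\ge t$. If $s_j^*<t$, then $p_j\le Sp(K\cap Z_i)\le Sp(W_1)$. If $s_j^*\ge t$, then $[t,s_j^*+p_j]\subseteq K\cap Z_i$, using $t>u$ from (4). In both cases $j$ runs within $[t,t+Sp(W_1)]$.
2. If $K$ is not early, then $s_j^*>t$. Start $j$ at $\min\{s_j^*,c\}$, which is feasible because $r_j\le c$. If $s_j^*>c$, then $p_j\le Sp(W_3)$. If $s_j^*\le c$, the part of $I_j^*$ up to $c$ lies in $W_2$, and the part after $c$ has length at most $Sp(W_3)$. In both cases $j$ runs within $W_2\cup[c,c+Sp(W_3)]$.

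No job starts before $t$ in this schedule, which proves (8).

Next we bound the earlier withdrawals from the three sets.

- By (A), at most $b_{\le k-1}$ has been withdrawn from $W_1$.
- Nothing has been withdrawn from $W_2$. A batch $e\le h$ touches only early components. A batch $e$ with $h<e<i$ has $Z_e\subseteq(c,\infty)$ by (3) and (6).
- At most $b_{\le k-2}$ has been withdrawn from $W_3$. A batch $e\le h$ has $c_e\le c$ and does not touch $W_3$. The batches between $h$ and $i$ that touch it have distinct levels by (A), and these levels are at most $k-2$ by (6).

By (7), (8) and (2), the credit left on $W_1\cup W_2\cup W_3$ is at least
$$
Rb_{k-1}-b_{\le k-1}-b_{\le k-2}=b_k .
$$
This completes the induction. ∎

**Theorem 2.** *Let $\lambda>0$. With lookahead $\lambda p_{\max}$, the batches of* BudgetScheduler($\lambda$) *satisfy*
$$
\sum_i\sigma_{t_i}(X_i)\le(2+2\lambda+1/\lambda)\cdot OPT_\infty .
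$$
*In particular, for unbounded parallelism and lookahead at least $p_{\max}/\sqrt2$, there is a deterministic $(2+2\sqrt2)$-competitive algorithm.*

*Proof.* Each batch satisfies $\sigma_{t_i}(X_i)\le b_{k_i}$, so the inequality follows from Lemma 3. For $g=\infty$, the busy time is at most the sum of the spans of the batches. Take $\lambda=1/\sqrt2$. If more lookahead is available, ignore each job $j$ until time $r_j-p_{\max}/\sqrt2$. ∎

## 3 Bounded parallelism

We now let $g$ be finite. Section 3.1 transfers the lower bound, and Section 3.2 proves the main result.

### 3.1 A lower bound for large parallelism

**Corollary 1.** *For every $c<4$ there is a $g_0$ such that, for all $g\ge g_0$ and all $\lambda\ge0$, no deterministic online algorithm with lookahead $\lambda p_{\max}$ is $c$-competitive for parallelism $g$.*

*Proof.* Use the adversary of Theorem 1. The bound $ALG\ge\gamma V$ holds for every $g$. If $g\ge N$, the jobs that the offline schedule starts at $a_h$ fit on one machine. The at most $MN$ jobs started at $a_{M+1}$ fit on $\lceil MN/g\rceil$ machines, each busy for at most $N$. Hence $OPT\le V+N+MN^2/g$. Since $V\ge M$,
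$$
\frac{ALG}{OPT}\ge\frac{\gamma}{1+N/M+N^2/g}.
$$
As $\gamma$ and $N$ depend only on $c$, this exceeds $c$ for all sufficiently large $g$ and $M$. ∎

### 3.2 Online busy time scheduling with reduced lookahead

When BudgetScheduler creates a batch, all its jobs and their start times are known, and none of them has started. We can therefore treat the batch as an offline instance of rigid jobs and give it its own machines. This needs no further lookahead. It is affordable because Theorem 2 bounds the sum of the spans of the batches, rather than only the span of their union.

**Definition 1 ([4]).** A *track* is a set of rigid jobs no two of which overlap in time.

GreedyTracking [4] repeatedly removes a track of maximum load, which is a weighted interval scheduling problem. It then places every $g$ consecutive tracks on one machine. The next lemma follows the analysis of Chang et al. and retains one lower-order term. For a set $X$ of rigid jobs, $Sp(X)$ denotes the span of the union of their intervals.

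**Lemma 4 (cf. [4]).** GreedyTracking *schedules a set $X$ of rigid jobs with busy time at most $(1-1/g)\,Sp(X)+2p(X)/g$.*

*Proof.* Every set $U$ of rigid jobs contains a track of load at least $Sp(U)/2$. To see this, take a minimal subset of $U$ whose intervals have the same union, and order it by start time. The jobs in odd positions form a track, and so do those in even positions.

Let $w_1\ge w_2\ge\dots$ be the loads of the removed tracks, so that $w_1\ge Sp(X)/2$. Let $B_m$ be the set of jobs on machine $m$. All of them were still available when the first track of that machine was chosen. For $m\ge2$ this gives
$$
Sp(B_m)\le2w_{(m-1)g+1}\le\frac2g\sum_{q=(m-2)g+2}^{(m-1)g+1}w_q .
$$
Summing, and using $Sp(B_1)\le Sp(X)$, we obtain
$$
\sum_mSp(B_m)\le Sp(X)+\frac2g\big(p(X)-w_1\big)\le\Big(1-\frac1g\Big)Sp(X)+\frac{2p(X)}g . \qquad∎
$$

**Algorithm 2: BudgetTracking($\lambda$).**

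1. Run BudgetScheduler($\lambda$).
2. Whenever it creates a batch, keep the chosen start times and assign the batch to new machines with GreedyTracking.

There are at most $n$ batches, and each needs at most $n$ evaluations of $\sigma_t$ and one run of GreedyTracking. The algorithm thus runs in polynomial time for fixed $\lambda$.

**Theorem 3.** *For every parallelism $g$ and every $\lambda>0$, the deterministic algorithm* BudgetTracking($\lambda$) *with lookahead $\lambda p_{\max}$ has competitive ratio at most*
$$
2+\Big(1-\frac1g\Big)\Big(2+2\lambda+\frac1\lambda\Big)\le4+2\lambda+\frac1\lambda .
$$
*In particular, online busy time scheduling of flexible jobs with arbitrary processing times admits a $(4+2\sqrt2)$-competitive algorithm whenever the lookahead is at least $p_{\max}/\sqrt2$.*

*Proof.* The batches partition $J$, and with its chosen start times batch $i$ has span $\sigma_{t_i}(X_i)$. Lemma 4 and Theorem 2 give
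$$
ALG\le\sum_i\left[\Big(1-\frac1g\Big)\sigma_{t_i}(X_i)+\frac{2p(X_i)}g\right]\le\Big(1-\frac1g\Big)R(\lambda)\,OPT_\infty+\frac{2p(J)}g .
$$
The stated ratio follows from (1). For the last claim, take $\lambda=1/\sqrt2$ and ignore any additional lookahead, as in Theorem 2. ∎
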